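\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathbb F}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\Fqs}{\mathbb F_q^\times}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{A Short Proof of Sharp Conditioning for\\ Affine Orbits of Trace Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For \(q=3^h\) with \(h\geq2\), consider matrix recovery from the orbit of a
real unit window on \(\Fqs\) under the affine group of \(\Fq\).  Li proved
that, among windows depending only on the absolute trace, the least singular
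value of the measurement operator has maximum
\[
 \frac{q(\sqrt2-1)}{q(2-\sqrt2)-1},
\]
and found all maximizers.  We give a short, self-contained proof of this
theorem, including the equality cases.  The upper bound comes from two test
functions supported on four points and two applications of the
arithmetic--geometric mean inequality.  Attainment comes from the product
formula for cosines.  No spectral decomposition of a general window and no
matrix certificates are needed.  The attainment argument also gives a real
window with the same least singular value for every odd prime power
\(q\geq7\).
\end{abstract}

\section{Introduction}

In phase retrieval one tries to determine a vector, up to a unimodular factor,
from the moduli of its inner products with known vectors \(\phi_i\)
\cite{BCE}.  Matrix recovery asks for more: every matrix \(A\) should be
determined by the numbers \(\langle A\phi_i,\phi_i\rangle\).  This problem is
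linear, so its sensitivity to noise is governed by a least singular value,
\(\smin(T)=\min_{\norm f=1}\norm{Tf}\).

We take the \(\phi_i\) to be an orbit of the affine group
\(G_q=\Fq\rtimes\Fqs\), where \(q\) is a power of an odd prime \(p\).  Put
\(d=q-1\) and fix a nontrivial additive character \(\psi\) of \(\Fq\).  The
action on \(\C^{\Fqs}\) and the measurement operator of a window \(\phi\) are
\[
 (\pi(k,l)f)(m)=\psi(km)f(lm),
 \qquad
 \M_\phi(A)(g)=\langle A\pi(g)\phi,\pi(g)\phi\rangle .
\]
Matrices carry the Frobenius norm, and functions on finite sets carry the
unnormalized \(\ell^2\)-norm.

Over prime fields, Bartusel, F\"uhr and Oussa \cite{BFO} determined when
\(\M_\phi\) is injective.  Li \cite{Li} asked how large \(\smin(\M_\phi)\)
can be, and solved this problem for the real windows in characteristic three
that factor through the absolute trace
\(\tau=\operatorname{Tr}_{\Fq/\F_p}\).  Our aim is a simpler proof of that
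result.

Proposition~\ref{prop:block} splits \(\M_\phi\) into two kinds of blocks, and
Proposition~\ref{prop:cosine} evaluates both for the extremal window.  For an
arbitrary trace window, Lemma~\ref{lem:test} bounds \(\smin(\M_\phi)\) in
terms of four quadratic forms, and Lemma~\ref{lem:scalar} shows that they
cannot all be large.  Throughout,
\[
 \lambda=\sqrt2-1=\tan\frac\pi8,
 \qquad
 S_q=\frac{q}{\sqrt2\,d-1}=\frac{q(\sqrt2-1)}{q(2-\sqrt2)-1}.
\]

\begin{theorem}[Optimal real trace windows; {\cite[Theorem~6.15]{Li}}]
\label{thm:main}
Let \(q=3^h\) with \(h\geq2\).  Every unit vector \(\phi\in\R^{\Fqs}\) that is
constant on the fibers of \(\tau\) satisfies
\[
 \smin(\M_\phi)\leq S_q .
\]
Equality holds if and only if the values of \(\phi\) on the fibers
\(\tau=0,1,2\) are proportional to
\[
 (1,r,-1-r)\quad\text{or}\quad(1,-1-r,r),
 \qquad
 r=\frac{-1+\sqrt3\,\lambda}{2}=\frac{-1+\sqrt{9-6\sqrt2}}2 .
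\]
\end{theorem}

Thus there are exactly four maximizers.  The three values of each have sum
zero, although the theorem makes no such assumption.

\section{Related work and scope}

Theorem~\ref{thm:main}, including the extremal window, is due to Li.  The proof
in \cite{Li} first computes \(\smin(\M_\phi)\) for every trace window, using
multiplicative characters on one block and a complete decomposition of the
other.  The answer involves four quadratic forms and a \(2\times2\) matrix
(Theorem~6.10 there).  The optimization is then divided into seven sign
regions.  One is settled by a two-square identity with \(q\)-dependent weights
(Lemma~6.12).  The other six are settled by matrix certificates found by
search, which are checked through principal minors at \(q=9\) and
\(q=\infty\) and then interpolated (Lemma~6.14).  Attainment is a separate
autocorrelation and Gram matrix computation (Theorem~6.6).

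Several ingredients below are inherited.  The block reduction is that of
\cite[Proposition~6.4]{BFO}, in the quantitative form of
\cite[Proposition~6.1]{Li}; see \cite[Section~2]{Li} for Cheng's related
reduction and qualitative recovery theorem over \(\Fq\).  The centered
indexing of the second block, and its expansion in additive characters, also
occur in \cite{Li}.  Our forms \(Q_j\) are \(3/2\) times Li's forms \(L_j\),
written in other coordinates, and our test functions lie in eigenspaces
identified there.  The second case of Lemma~\ref{lem:scalar} contains a
\(q\)-free version of Li's two-square estimate.  The orthogonal system in
Section~\ref{sec:cosine} is the classical Hartley basis
\cite{Hartley,Bracewell}.

The simplification has three sources.  First, in our coordinates two variables
can be ordered by size, after which only the sign of \(Q_1\) matters.  This
removes the six certificates and the interpolation.  Second, the upper bound
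needs only test functions, and the same two serve for both blocks.  Third, the
extremal window is a cosine with phase \(\pi/8\), and one trigonometric identity
evaluates both of its blocks.

The proofs assume nothing beyond orthogonality of additive characters.  We do
not revisit Li's separate results on two-level windows, or the exact formula
for non-optimal trace windows.  For uniformly stable orbits of
Weyl--Heisenberg groups, see Zhu and Wang \cite{ZhuWang}.

\section{The Two Affine Blocks}

Let \(q\) be any odd prime power and let \(\phi\in\R^{\Fqs}\), not necessarily
of norm one.  For \(\varepsilon\in\{0,1\}\), put
\(I_\varepsilon=\Fq\setminus\{\varepsilon,-\varepsilon\}\) and define
\(T_\varepsilon:\C^{I_\varepsilon}\to\C^{\Fqs}\) by
\[
 (T_\varepsilon f)(m)
 =\sum_{t\in I_\varepsilon}f(t)\,
   \phi(mt-\varepsilon m)\,\phi(mt+\varepsilon m).
\]

\begin{proposition}[Block reduction]
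\label{prop:block}
We have \(\smin(\M_\phi)=\sqrt q\,\min\{\smin(T_0),\smin(T_1)\}\).
\end{proposition}

\begin{proof}
Sort the entries \(A(x,y)\) by the difference \(y-x=2n\), setting
\[
 f_0(t)=A(t,t)\quad(t\in I_0),
 \qquad
 f_n(t)=A(nt-n,nt+n)\quad(n\neq0,\ t\in I_1).
\]
Each entry occurs exactly once, so the \(f_n\) can be prescribed freely and
\(\norm A_F^2=\sum_n\norm{f_n}^2\).  Moreover,
\[
 \M_\phi(A)(k,l)
 =\sum_{x,y}A(x,y)\psi(k(y-x))\phi(lx)\phi(ly)
 =(T_0f_0)(l)+\sum_{n\neq0}\psi(2kn)(T_1f_n)(ln).
\]
Orthogonality in \(k\) gives
\(\norm{\M_\phi(A)}^2=q\norm{T_0f_0}^2+q\sum_{n\neq0}\norm{T_1f_n}^2\),
and the claim follows.
\end{proof}

\section{The Cosine Window}
\label{sec:cosine}

Write \(\theta(m)=2\pi\tau(m)/p\).  This is an additive map from \(\Fq\) to
\(\R/2\pi\mathbb Z\), and \(e^{i\theta}\) is a nontrivial character.

\begin{proposition}[Exact conditioning of the cosine window]
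\label{prop:cosine}
Let \(q\geq7\) be an odd prime power.  Put
\(\Phi(m)=\cos(\theta(m)-\pi/8)\) for \(m\in\Fqs\), and
\(\phi_\star=\Phi/\norm\Phi\).  Then \(\smin(\M_{\phi_\star})=S_q\).
\end{proposition}

\begin{proof}
For \(t,m\in\Fq\), let
\[
 H_t(m)=\cos\theta(2mt)+\sin\theta(2mt)
       =\sqrt2\cos\bigl(\theta(2mt)-\pi/4\bigr).
\]
Since \(H_t(m)H_{t'}(m)=\cos\theta(2m(t-t'))+\sin\theta(2m(t+t'))\), the
functions \(H_t\) are orthogonal on \(\Fq\), each with squared norm \(q\).
The product formula for cosines gives, for \(t\in I_\varepsilon\) and
\(m\neq0\),
\begin{equation}
 \sqrt8\,\Phi(mt-\varepsilon m)\,\Phi(mt+\varepsilon m)
 =H_t(m)+\frac{H_\varepsilon(m)+H_{-\varepsilon}(m)}{\sqrt2}.
 \label{eq:product}
\end{equation}

Let \(T_\varepsilon\) be the blocks of \(\Phi\), let
\(f\in\C^{I_\varepsilon}\), and put \(s=\sum_tf(t)\).  By \eqref{eq:product},
\(\sqrt8\,T_\varepsilon f\) is the restriction to \(\Fqs\) of
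\[
 g=\sum_{t\in I_\varepsilon}f(t)H_t
   +\frac{s}{\sqrt2}(H_\varepsilon+H_{-\varepsilon}).
\]
The two terms are orthogonal on \(\Fq\), because
\(\pm\varepsilon\notin I_\varepsilon\).  Their squared norms are
\(q\norm f^2\) and \((2-\varepsilon)q|s|^2\).  Removing the value
\(g(0)=(1+\sqrt2)s\) leaves
\[
 8\norm{T_\varepsilon f}^2
 =q\norm f^2+\bigl((2-\varepsilon)q-(1+\sqrt2)^2\bigr)|s|^2 .
\]
As \((1+\sqrt2)^2<6<q\), this is at least \(q\norm f^2\), with equality when
\(s=0\).  Hence both blocks have least singular value \(\sqrt{q/8}\), and
\(\smin(\M_\Phi)=q/\sqrt8\) by Proposition~\ref{prop:block}.

Finally, \eqref{eq:product} with \(\varepsilon=0\) and \(t=1\) reads
\(\sqrt8\,\Phi^2=H_1+\sqrt2\).  Summing over \(\Fqs\) gives
\(\sqrt8\norm\Phi^2=\sqrt2\,d-1\).  Since
\(\M_{\phi_\star}=\M_\Phi/\norm\Phi^2\), the result follows.
\end{proof}

\section{Arbitrary Real Trace Windows}

From now on \(q=3^h\) with \(h\geq2\), and \(\phi(m)=F(\tau(m))\) for some
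\(F:\F_3\to\R\).  Write \(F(0)=u\) and \(F(\pm1)=v\pm w\), and define
\[
 \begin{gathered}
 Q_1=u^2-v^2-w^2,\qquad Q_2=2\sqrt3\,vw,\qquad
 Q_3=v^2-w^2-uv,\qquad Q_4=-\sqrt3\,uw,\\
 \mu=\min_{1\leq j\leq4}|Q_j|,\qquad E=u^2+2v^2+2w^2 .
 \end{gathered}
\]
Each fiber of \(\tau\) in \(\Fq\) has \(q/3\) points, and the point \(0\) is
omitted from the window.  Therefore
\begin{equation}
 3\norm\phi^2=qE-3u^2=dE-2Q_1 .
 \label{eq:norm}
\end{equation}

\begin{lemma}[Two test functions]
\label{lem:test}
We have \(\smin(\M_\phi)\leq\frac23q\mu\).
\end{lemma}

\begin{proof}
The \((m,t)\) entry of \(T_\varepsilon\) is \(P(\tau(mt))\), where
\(P(j)=F(j)^2\) if \(\varepsilon\tau(m)=0\), and \(P(j)=F(j-1)F(j+1)\)
otherwise.  Any function on \(\F_3\) can be written as
\[
 P(j)=c+\alpha\cos\frac{2\pi j}3+\beta\sin\frac{2\pi j}3,
 \qquad
 \alpha=\frac{2P(0)-P(1)-P(-1)}3,\quad
 \beta=\frac{P(1)-P(-1)}{\sqrt3}.
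\]
For the two functions above, \((\alpha,\beta)\) equals \(\frac23(Q_1,Q_2)\)
and \(\frac23(Q_3,Q_4)\), respectively.

Choose \(\xi\in\Fq\setminus\F_3\) and, with \(\delta_t\) the point mass at
\(t\), put
\[
 f_\pm=(\delta_\xi-\delta_{\xi+1})\pm(\delta_{-\xi}-\delta_{-\xi-1}),
 \qquad
 \widehat f_\pm(m)=\sum_tf_\pm(t)e^{i\theta(mt)} .
\]
The four points are distinct and lie outside \(\F_3\), so \(f_\pm\) are nonzero
and belong to the domains of both blocks.  Both have sum zero, \(f_+\) is even,
and \(f_-\) is odd.  Thus
\[
 \sum_tf_+(t)P(\tau(mt))=\alpha\widehat f_+(m),
 \qquad
 \sum_tf_-(t)P(\tau(mt))=-i\beta\widehat f_-(m).
\]
If \(\tau(m)=0\), then \(\theta(m(\xi+1))=\theta(m\xi)\), so
\(\widehat f_\pm(m)=0\).  Only the rows with \(\tau(m)\neq0\) therefore
contribute, and on all of \(\Fqs\) we obtain
\[
 T_0f_+=\tfrac23Q_1\widehat f_+,\qquad
 T_0f_-=-\tfrac{2i}3Q_2\widehat f_-,\qquad
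 T_1f_+=\tfrac23Q_3\widehat f_+,\qquad
 T_1f_-=-\tfrac{2i}3Q_4\widehat f_- .
\]
Since \(\widehat f_\pm(0)=0\), Plancherel's identity gives
\(\sum_{m\neq0}|\widehat f_\pm(m)|^2=q\norm{f_\pm}^2\).  One of the blocks thus
has least singular value at most \(\frac23\sqrt q\,\mu\), and
Proposition~\ref{prop:block} applies.
\end{proof}

\begin{lemma}[The scalar inequality]
\label{lem:scalar}
If \(\mu>0\), then
\[
 dE-2Q_1\geq(2\sqrt2\,d-2)\mu ,
\]
and equality implies \(u=-2v\) and \(w=\pm\sqrt3\,\lambda v\).
\end{lemma}

\begin{proof}
By homogeneity we may assume \(\mu=1\), so that \(|Q_j|\geq1\) for all \(j\).

\smallskip
\emph{Case 1: \(Q_1\leq-1\).}
The bounds on \(Q_4\) and \(Q_2\) say that \(u^2\geq1/(3w^2)\) and
\(v^2\geq1/(12w^2)\).  By the arithmetic--geometric mean inequality,
\[
 E+\sqrt2\,Q_1=(1+\sqrt2)u^2+(2-\sqrt2)(v^2+w^2)
 \geq\frac{2+\sqrt2}{4w^2}+(2-\sqrt2)w^2\geq\sqrt2 .
\]
Hence \(E\geq2\sqrt2\) and \(dE-2Q_1\geq2\sqrt2\,d+2\).  The claimed inequality
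is strict in this case.

\smallskip
\emph{Case 2: \(Q_1\geq1\).}
Put \(x=\max\{|v|,|w|\}\) and \(y=\min\{|v|,|w|\}\).  Then
\begin{equation}
 1\leq|Q_3|\leq|v^2-w^2|+|uv|\leq x^2-y^2+|u|x .
 \label{eq:order}
\end{equation}
Multiplying by \(4\) and subtracting \(Q_1=u^2-x^2-y^2\) gives
\begin{equation}
 4-Q_1\leq9x^2-3y^2-(|u|-2x)^2\leq3(3x^2-y^2).
 \label{eq:square}
\end{equation}
Next, \(E-Q_1=3(x^2+y^2)\), so the arithmetic--geometric mean inequality yields
\begin{equation}
 E-Q_1-\lambda(3x^2-y^2)=3(2-\sqrt2)x^2+(2+\sqrt2)y^2
 \geq2\sqrt6\,xy=\sqrt2\,|Q_2|\geq\sqrt2 .
 \label{eq:amgm}
\end{equation}
By \eqref{eq:square} and \eqref{eq:amgm},
\[
 E\geq Q_1+\frac\lambda3(4-Q_1)+\sqrt2
  =2\sqrt2+\Bigl(1-\frac\lambda3\Bigr)(Q_1-1).
\]
Since \(d\geq8\), we have \(d(1-\lambda/3)>2\).  Therefore
\(dE\geq2\sqrt2\,d+2(Q_1-1)\), which is the claimed inequality.

If equality holds, it holds throughout \eqref{eq:order}--\eqref{eq:amgm}.
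Then \eqref{eq:amgm} gives \(0<y=\sqrt3\,\lambda x<x\), and \eqref{eq:square}
gives \(|u|=2x\).  The last step of \eqref{eq:order} now forces \(|v|=x\).  Its
middle step forces \(-uv\) to have the sign of \(v^2-w^2\), which is positive.
Thus \(u=-2v\) and \(|w|=\sqrt3\,\lambda|v|\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let \(\norm\phi=1\).  If \(\mu=0\), then \(\smin(\M_\phi)=0\) by
Lemma~\ref{lem:test}.  Otherwise \eqref{eq:norm} and Lemma~\ref{lem:scalar}
give \(3\geq2(\sqrt2\,d-1)\mu\), and Lemma~\ref{lem:test} gives
\[
 \smin(\M_\phi)\leq\frac23q\mu\leq\frac q{\sqrt2\,d-1}=S_q .
\]
Equality requires \(v=-u/2\) and \(w=\pm\sqrt3\,\lambda u/2\).  In other words,
\((u,v+w,v-w)\) must be \(u(1,r,-1-r)\) or \(u(1,-1-r,r)\).

Conversely, \(\Phi=\cos(\pi/8)\,(\cos\theta+\lambda\sin\theta)\), so
\(\phi_\star\) is a trace window with values proportional to \((1,r,-1-r)\).
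It attains \(S_q\) by Proposition~\ref{prop:cosine}.  The four unit vectors in
the statement are \(\pm\phi_\star\) and \(\pm\pi(0,-1)\phi_\star\).  Their
measurement operators agree up to a permutation of \(G_q\), so all four attain
\(S_q\).
\end{proof}

\section{Concluding perspective}

Identity \eqref{eq:product} accounts for the number \(r\).  Multiplying two
values of the window doubles the phase \(\pi/8\) to \(\pi/4\), and cosines with
phase \(\pi/4\) form an orthogonal basis.

This mechanism does not depend on the characteristic being three.
Proposition~\ref{prop:cosine} gives a real window with least singular value
\(S_q>1/\sqrt2\) for every odd prime power \(q\geq7\), prime fields included.
For comparison, the optimized two-level windows of \cite{Li} have least
singular value of order \(1/p\), and no real unit window exceeds \(1\)
\cite[Theorem~6.22]{Li}.  The cosine window is therefore within a factor
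\(\sqrt2\) of the best real window over each of these fields.  Our upper bound
does use characteristic three, and we make no claim of exact optimality for
\(p\geq5\).

\end{document}
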